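# The Long-Run Price of an Unknown Ambiguity Set in Distributionally Robust Control of Partially Observable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein distributionally robust controller must be given its radii, yet under partial observation neither the noise nor the cost can be measured. This paper determines how much long-run average cost is lost by not knowing them. The plant is known, controllable and observable, and the quadratic weights are positive definite. The benchmark is the minimax cost over all measurable output-feedback policies, against an adversary that may condition on past noise.

For uniformly square-integrable noise, we give a necessary and sufficient condition for one policy to meet prescribed cost bounds on countably many convex ambiguity sets. If the noise has zero conditional mean, a single policy is exactly minimax for every nominal distribution and all radii. If the means are uncertain and the sets are nested, a single policy is minimax on the smallest set and within a factor 4 of minimax on all the others. No smaller factor holds for all plants. If the means are uncertain and the disturbance and measurement radii vary independently, no plant-independent factor exists. Without the integrability condition, a factor $5+\varepsilon$ holds for proportional radii. The guarantees are asymptotic, and no rate or complexity bound is claimed.

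## 1 Introduction

Linear-quadratic-Gaussian (LQG) control treats the noise distributions as known. Distributionally robust control (DRC) asks only for an *ambiguity set* that contains them, and minimizes the worst expected cost over that set. Jang, Hakobyan and Yang [1] develop this approach for partially observable systems. They use Wasserstein balls of radii $\theta_w$ and $\theta_v$ around nominal disturbance and measurement noise distributions.

The designer must still supply the radii. In [1], the radii given by measure concentration are described as too conservative for practice, and adjusting the ambiguity sets adaptively is left as an open direction. Partial observation makes this difficult. The controller sees neither the disturbances nor the state cost. Moreover, noise processes from balls of very different sizes can produce exactly the same measurements, so the radii cannot in general be estimated from any amount of data.

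In this work, we ask how close a controller that is not told the ambiguity set can come to one that is. We use the exact Wasserstein constraints, allow arbitrary nominal distributions with finite variance, and compare with all measurable policies. For long-run average cost and uniformly square-integrable noise, the answer is as follows.

| Unknown to the controller | Noise means | Best factor valid for all plants |
|---|---|---|
| Both radii and both nominal distributions | zero | $1$ |
| One parameter indexing nested sets | uncertain | $4$ |
| Both radii | uncertain | none |

With zero-mean noise, knowledge of the ambiguity set therefore has no long-run value. With uncertain means, a controller can keep the optimal nominal cost and still be within a factor 4 of minimax at every radius of a nested family.

Both upper bounds come from an exact condition for simultaneous guarantees (Theorem 1). The only obstruction is a finite collection of stationary noise processes that produce the same measurements and call for different inputs. When there is no obstruction, we construct a policy that keeps one observable score per candidate set and switches among finite-memory controllers so that no score grows. It never estimates a radius.

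### 1.1 Related work

Optimal DRC policies have mainly been studied for a given ambiguity set. The method of [1] builds on the penalty approximation of [2]. Taşkesen et al. [3, 4] prove that linear policies are optimal for Gaussian nominal distributions under zero-mean or orthogonality conditions, including for average cost. Nylöf et al. [5] prove optimality of affine policies for one ball around an elliptical trajectory distribution. Affine policies can be suboptimal when a common stage distribution has an uncertain mean [6], which is one reason to compare with all policies.

Radii are usually chosen from noise samples, and Martin and Belgioioso [7] bound the resulting loss. Ambiguity sets have also been built from noisy outputs of independent trajectories [8] and updated as scenarios are observed [9]. Online control competes with linear controllers when the loss depends on measured outputs [10]. To our knowledge, simultaneous minimax guarantees with an unobserved state cost have not been characterized before.

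We use several existing ideas.

- The switching argument is Blackwell's [12], written with virtual queues [16].
- Theorem 1 has finite-game counterparts in repeated games with incomplete information [13] and in approachability under partial monitoring [14, 15]. Those results do not cover dynamics or unbounded costs.
- Lemma 1(ii) is a nonlinear, non-Gaussian form of Mehra's observation that the Kalman gain can be identified even when the noise covariances cannot [11].
- Acting on the smallest model consistent with the data goes back to Lepskii [17] and to minimum distance estimation, where a factor 2 in distance appears [18].

## 2 Problem setup

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$

with $x_t\in\mathbb R^n$. A policy $\pi$ chooses $u_t$ as a measurable function of $I_t=(y_0,\dots,y_t,u_0,\dots,u_{t-1})$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. The following holds throughout.

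**Assumption 1.** The matrices $A,B,C,Q,R$ are known, $(A,B)$ is controllable, $(A,C)$ is observable, $Q\succ0$, and $R\succ0$.

**Notation.** Write $\xi_t=(v_t,w_t)$ and $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$, so that the stage cost is $\|z_t\|^2$. The positive part is $(\cdot)_+$. The letter $\kappa$ denotes finite constants that may change from line to line.

### 2.1 Ambiguity sets

**Definition 1.** An *ambiguity pair* $\mathcal D=(\mathcal D_w,\mathcal D_v)$ consists of two nonempty, convex, weakly closed sets of probability distributions with uniformly bounded second moments. A set or pair is *centered* if all its distributions have mean zero.

The main example is the pair $\mathcal W(\theta_w,\theta_v)$ of Euclidean type-2 Wasserstein balls

$$\mathcal D_w=\{\mathbb P: W_2(\mathbb P,\hat{\mathbb Q}_w)\le\theta_w\},\qquad \mathcal D_v=\{\mathbb P: W_2(\mathbb P,\hat{\mathbb Q}_v)\le\theta_v\},$$

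whose nominal distributions have finite second moments. When these have mean zero, $\mathcal W^0(\theta_w,\theta_v)$ denotes the zero-mean parts of the balls.

### 2.2 DRC problem

An *adversary* $\gamma\in\Gamma(\mathcal D)$ is a law of the list $x_0,v_0,w_0,v_1,w_1,\dots$ with $\mathbb E\|x_0\|^2<\infty$. The conditional distribution of each $w_t$ given all earlier entries must lie in $\mathcal D_w$, and that of each $v_t$ must lie in $\mathcal D_v$. Put $J_T(\pi,\gamma)=\mathbb E\sum_{t<T}\|z_t\|^2$.

Call $\gamma$ *uniformly square-integrable* (USI) if $\sup_t\mathbb E(\|\xi_t\|^2-b)_+\to0$ as $b\to\infty$. This covers stationary noise with finite variance and noise with bounded moments of any order above 2. The controller is given no tail bound. Define

$$J(\pi,\mathcal D)=\sup_{\gamma\in\Gamma(\mathcal D)\text{ USI}}\ \limsup_{T\to\infty}\frac{J_T(\pi,\gamma)}T,\qquad V(\mathcal D)=\inf_\pi J(\pi,\mathcal D).$$

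We also use a stronger criterion, which has no tail condition and lets the adversary depend on the horizon:

$$\bar J(\pi,\mathcal D)=\sup_{\kappa}\ \limsup_{T\to\infty}\ \sup_{\gamma\in\Gamma(\mathcal D),\ \mathbb E\|x_0\|^2\le\kappa}\frac{J_T(\pi,\gamma)}T,\qquad \bar V(\mathcal D)=\inf_\pi\bar J(\pi,\mathcal D).$$

Clearly $J\le\bar J$ and $V\le\bar V$.

**Remark 1.** The adversary of [1] selects distributions using only $I_t$. It is a special case of ours, so our upper bounds apply to it, although its own minimax value may be smaller than $V$. Appendix A.3 shows that Theorems 1–3 also hold for an adversary that selects all distributions in advance, with that adversary's own minimax value as the benchmark.

### 2.3 Adaptive DRC problem

Given ambiguity pairs $\mathcal D_i$ and real numbers $F_i$, we seek one policy with

$$J(\pi,\mathcal D_i)\le F_i\quad\text{for all }i. \tag{2}$$

The choice $F_i=\rho V(\mathcal D_i)$ asks whether not knowing $i$ costs at most a factor $\rho$.

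## 3 Solution to the adaptive DRC problem

We first express the cost in terms of measurement residuals. We then state the exact condition for (2) and describe the policy that attains it.

### 3.1 Residuals and stationary costs

Choose $K$ and $L$ so that $A+BK$ and $A-LC$ are nilpotent, and use the standard observer-based parametrization

$$\hat x_{t+1}=A\hat x_t+Bu_t+L\eta_t,\qquad \eta_t=y_t-C\hat x_t,\qquad u_t=K\hat x_t+a_t,\qquad \hat x_0=0.$$

The error $e_t=x_t-\hat x_t$ and the residual $\eta_t$ satisfy

$$e_{t+1}=Ae_t-L\eta_t+w_t,\qquad \eta_t=Ce_t+v_t. \tag{3}$$

Neither depends on the policy. Choosing a policy is equivalent to choosing each $a_t$ as a measurable function of $\eta_0,\dots,\eta_t$. For $t\ge n$, nilpotency gives

$$\begin{aligned} e_t&=\sum_{k=1}^n(A-LC)^{k-1}(w_{t-k}-Lv_{t-k}),\\ z_t&=\begin{bmatrix}Q^{1/2}e_t\\0\end{bmatrix}+\sum_{k=1}^nZ_kL\,\eta_{t-k}+\sum_{k=0}^nG_ka_{t-k},\end{aligned} \tag{4}$$

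where

$$Z_k=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}(A+BK)^{k-1},\qquad G_0=\begin{bmatrix}0\\R^{1/2}\end{bmatrix},\qquad G_k=Z_kB\quad(k\ge1).$$

Let $\mathcal M(\mathcal D)$ be the set of stationary laws $\mu$ of $(\xi_t)_{t\in\mathbb Z}$ that satisfy the conditional constraints of Section 2.2. Under such a law, (3) and (4) define stationary processes $e_t$ and $\eta_t$.

A *rule* $a$ is a square-integrable function of $(\eta_s)_{s\le0}$. It is applied at time $t$ as $a_t=a\circ S^t$, where $S$ is the time shift. With $z_t$ given by (4), define

$$c(a,\mu)=\mathbb E_\mu\|z_0\|^2,\qquad c^*(\mu)=\inf_a c(a,\mu).$$

Stationary laws are *indistinguishable* if their residual processes have the same law $\nu$.

**Lemma 1.** Let $\mu\in\mathcal M(\mathcal D)$ have residual law $\nu$.

(i) There are a Hilbert norm $\|\cdot\|_\nu$ on rules, depending only on $\nu$, and a rule $a_\mu$ such that $c(a,\mu)=c^*(\mu)+\|a-a_\mu\|_\nu^2$.

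(ii) Suppose that $\mathcal D$ is centered, or that $\mathcal D_v$ is centered and $C$ has full column rank. Within either class, $a_\mu$ depends only on $\nu$.

The proof is in Appendix B.1. Since $c(a,\mu)$ is affine in $\mu$, part (i) gives

$$c^*\Big(\sum_i\alpha_i\mu_i\Big)=\sum_i\alpha_ic^*(\mu_i)+\frac12\sum_{i,j}\alpha_i\alpha_j\|a_{\mu_i}-a_{\mu_j}\|_\nu^2 \tag{5}$$

for indistinguishable laws $\mu_i$ and any finite probability vector $\alpha$. The last term is the cost of being unable to tell the laws apart.

### 3.2 Exact condition for simultaneous guarantees

**Theorem 1.** For a finite or countable family of ambiguity pairs, a policy satisfying (2) exists if and only if

$$c^*\Big(\sum_{i\in I}\alpha_i\mu_i\Big)\le\sum_{i\in I}\alpha_iF_i \tag{6}$$

for every finite index set $I$, every probability vector $\alpha$ on $I$, and all indistinguishable laws $\mu_i\in\mathcal M(\mathcal D_i)$. In particular,

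$$V(\mathcal D)=\sup_{\mu\in\mathcal M(\mathcal D)}c^*(\mu). \tag{7}$$

Moreover, suppose that for all $i,j$, possibly equal, some policy meets the $i$th and $j$th bounds in (2). Then one policy satisfies $J(\pi,\mathcal D_i)\le2F_i$ for all $i$.

The proof is in Appendix B.3. Our adversary also chooses the law of $x_0$. For Wasserstein balls with $\theta_w>0$, this does not inflate the benchmark.

**Proposition 1.** Let $\mathcal D$ be $\mathcal W(\theta_w,\theta_v)$ or $\mathcal W^0(\theta_w,\theta_v)$ with $\theta_w>0$. Fix any law of $x_0$ with finite second moment, and let $V_T=\inf_\pi\sup_\gamma J_T(\pi,\gamma)$, where $\gamma\in\Gamma(\mathcal D)$ has this initial law. Then $V(\mathcal D)\le\liminf_TV_T/T$.

The proof is in Appendix B.4. Thus our guarantees also hold, asymptotically, relative to a controller that knows the horizon and the initial distribution.

### 3.3 Algorithm

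Fix a linear rule $\psi_t=\sum_{k=0}^{m_0}\Psi_k\eta_{t-k}$, where residuals before the start of the run are set to zero. The choice $\psi=0$ suffices except in Theorem 3(ii). Our policies have the form $a_t=\psi_t+\phi_t$. For $t\ge m_1:=m_0+2n$, equation (4) becomes

$$z_t=\sum_{k=0}^{m_1}\big(H_k^ww_{t-k}+H_k^vv_{t-k}\big)+\sum_{k=0}^nG_k\phi_{t-k}, \tag{8}$$

with matrices $H_k^w,H_k^v$ that are affine in $\psi$. Put $M_w=\sum_k(H_k^w)^\top H_k^w$ and $M_v=\sum_k(H_k^v)^\top H_k^v$. The cost of large noise values is measured by

$$r_b(\xi)=(w^\top M_ww-b)_++(v^\top M_vv-b)_+,\qquad b\ge0.$$

A *window function* is a bounded continuous function of finitely many of the latest residuals. Consider triples $(\mathcal D_i,b_i,F_i)$ indexed by a finite set $I$, and let $\varepsilon>0$. A *certificate* consists of a window function $\phi$ and real window functions $g=(g_i)_{i\in I}$ such that

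$$c(\psi+\phi,\mu)-\mathbb E_\mu r_{b_i}\le F_i+\varepsilon+\mathbb E_\mu g_i\qquad\text{for all }i\in I,\ \mu\in\mathcal M(\mathcal D_i). \tag{9}$$

So $g_i$ is an observable score whose mean bounds the unobservable excess cost whenever the $i$th set is correct.

**Algorithm 1.**

*Offline stage.*

1. Choose a finite library of certificates such that, for every probability vector $\alpha$, some member satisfies $\sum_i\alpha_ig_i\le\varepsilon$ pointwise.
2. Choose a waiting time $m$ and a block length $N>m$ as in Appendix B.2. Set $q_0=0\in\mathbb R^I$.

*Online stage.* In block $j=0,1,\dots$:

3. Select a certificate with $\sum_iq_{j,i}(g_i-\varepsilon)\le0$ pointwise.
4. Apply $u_t=K\hat x_t+\psi_t+\phi_t$ for $N$ steps.
5. Let $\hat g_j$ be the average of $g$ over the last $N-m$ steps, and set $q_{j+1}=(q_j+\hat g_j-\varepsilon\mathbf 1)_+$.

For a countable family, the algorithm is restarted at sparse times with larger $I$ and smaller $\varepsilon$.

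**Proposition 2.** Let countably many triples $(\mathcal D_i,b_i,F_i)$ satisfy

$$c^*\Big(\sum_i\alpha_i\mu_i\Big)\le\sum_i\alpha_i\big(F_i+\mathbb E_{\mu_i}r_{b_i}\big) \tag{10}$$

for all finite collections as in Theorem 1. Then the required libraries exist, and restarting Algorithm 1 gives a policy such that, for every $i$ and $\kappa$,

$$\limsup_{T\to\infty}\ \sup_{\gamma\in\Gamma(\mathcal D_i),\ \mathbb E\|x_0\|^2\le\kappa}\ \frac1T\Big(J_T(\pi,\gamma)-\sum_{t<T}\mathbb E\,r_{b_i}(\xi_t)\Big)\le F_i. \tag{11}$$

The proof is in Appendix B.2. It obtains the library and the block length by compactness and does not bound their sizes.

## 4 Performance guarantees

We now apply these results in the two cases where a plant-independent guarantee is possible.

### 4.1 Zero means

**Theorem 2.** There is a policy $\pi^\circ$, depending only on $A,B,C,Q,R$, such that

$$J(\pi^\circ,\mathcal D)=V(\mathcal D)\quad\text{for every centered ambiguity pair }\mathcal D.$$

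If $C$ has full column rank, $\pi^\circ$ can be chosen so that this holds whenever $\mathcal D_v$ is centered.

The proof is in Appendix B.5. The theorem covers $\mathcal W^0(\theta_w,\theta_v)$ for all radii and all zero-mean nominal distributions at once. Taking zero radii shows that $\pi^\circ$ also attains the optimal stationary nonlinear cost for every i.i.d. zero-mean noise model with finite variance.

For Gaussian nominal distributions, $V(\mathcal W^0(\theta_w,\theta_v))$ is the largest steady-state LQG cost over the Gaussian distributions in the balls (Appendix B.6). In [4], this value is attained by a linear policy designed for the given radii. The policy $\pi^\circ$ attains it without them.

### 4.2 Uncertain means

**Theorem 3.** Let $(\mathcal D_\theta)_{\theta\ge0}$ be ambiguity pairs that increase with $\theta$.

(i) There is a policy with

$$J(\pi,\mathcal D_0)=V(\mathcal D_0)\qquad\text{and}\qquad J(\pi,\mathcal D_\theta)\le4V(\mathcal D_\theta)\quad\text{for all }\theta>0.$$

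(ii) Suppose $\mathcal D_\theta=\mathcal W(\theta,\lambda\theta)$, with fixed nominal distributions and fixed $\lambda\ge0$. For every $\varepsilon>0$, the policy can be chosen to satisfy in addition

$$\bar J(\pi,\mathcal D_\theta)\le(5+\varepsilon)V(\mathcal D_\theta)\quad\text{for all }\theta>0.$$

The proof is in Appendix B.6. Part (ii) places no tail condition on the noise.

## 5 Examples and lower bounds

**Theorem 4.** Each of the following holds for some plant satisfying Assumption 1 and some finitely supported nominal distributions.

(i) Given $\rho<4$, no policy has $J(\pi,\mathcal W(\theta,\theta))\le\rho\bar V(\mathcal W(\theta,\theta))$ for all $\theta>0$.

(ii) Given $\rho<\infty$, no policy has $J(\pi,\mathcal W(\theta_w,\theta_v))\le\rho\bar V(\mathcal W(\theta_w,\theta_v))$ for all $\theta_w,\theta_v>0$.

(iii) Given $\rho<2$, no policy has $\bar J(\pi,\mathcal W^0(\theta_w,\theta_v))\le\rho\bar V(\mathcal W^0(\theta_w,\theta_v))$ for all $\theta_w,\theta_v>0$.

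The examples are given in Appendix B.7. The first has three states, and the other two are scalar. Since $V\le\bar V$, they show that the factor 4 is sharp, that nestedness cannot be dropped from Theorem 3, and that the tail condition cannot be dropped from Theorem 2. A variant of the first shows that observability cannot be weakened to detectability in Theorem 2.

## 6 Concluding remarks

We characterized the long-run guarantees that one output-feedback policy can give on several ambiguity sets. For USI noise, not knowing the set is free when the means are zero. With uncertain means, it costs a sharp factor 4 along a nested family and can be arbitrarily expensive for two independent radii.

Three questions remain open. Our construction gives no convergence rate or efficient implementation. Without a tail condition, the best factor for proportional radii is only shown to lie in $[4,5]$. Finally, the example for the factor 4 uses past measurements, so the best factor may be smaller when the distributions are selected in advance.

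## A Additional details of Section 3

### A.1 Compactness

Call a one- or two-sided noise law *admissible* if it satisfies the conditional constraints for $\mathcal D$. Call a continuous function $h_t=h(\xi_{t-m},\dots,\xi_t)$ *tame* if

$$|h_t|\le\kappa\Big(1+\sum\|\zeta\|+\sum\|\zeta\|\,\|\zeta'\|\Big),$$

where $\zeta,\zeta'$ range over distinct entries of the list $v_{t-m},w_{t-m},\dots,v_t,w_t$.

**Lemma 2.** The set $\mathcal M(\mathcal D)$ is nonempty, convex and weakly compact. If $h$ is tame, then $\mu\mapsto\mathbb E_\mu h$ is continuous on it. Moreover, for every $\varepsilon>0$ and all sufficiently large $N$,

$$\mathbb E\Big[\sum_{t=s+m}^{s+N-1}h_t\ \Big|\ x_0,\xi_0,\dots,\xi_{s-1}\Big]\le(N-m)\Big(\max_{\mu\in\mathcal M(\mathcal D)}\mathbb E_\mu h+\varepsilon\Big)$$

almost surely, for all $s\ge0$ and $\gamma\in\Gamma(\mathcal D)$.

*Proof.* The set $\mathcal D_w$ is tight and closed, hence compact. Fix a countable dense set $\mathcal F$ of continuous functions vanishing at infinity, and put $\sigma(f)=\max_{\mathbb P\in\mathcal D_w}\int f\,d\mathbb P$. By separation, $\mathbb P\in\mathcal D_w$ if and only if $\int f\,d\mathbb P\le\sigma(f)$ for all $f\in\mathcal F$. In particular, the conditional constraints remain true when we condition on less information.

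The constraint on $w_t$ is therefore equivalent to

$$\mathbb E\big[\chi\,(f(w_t)-\sigma(f))\big]\le0$$

for all $f\in\mathcal F$ and all nonnegative bounded continuous functions $\chi$ of finitely many earlier entries. The same applies to $v_t$. These conditions are linear and weakly closed. The two-sided admissible laws are tight, so they form a compact convex set. The stationary ones form a closed convex subset, which contains i.i.d. laws.

Conditioning on the earlier of two distinct entries bounds $\mathbb E\|\zeta\|^2\|\zeta'\|^2$ uniformly. Hence $h$ is bounded in $L^2$ over admissible laws, and its expectation is weakly continuous on them.

For the last claim, the conditional law of $(\xi_{s+t})_{t\ge0}$ is almost surely admissible. Suppose the claim fails for arbitrarily large $N$. Then there are admissible laws for which the average of $\mathbb Eh_t$ over $m\le t<N$ exceeds the maximum by $\varepsilon$. Extend each to negative times by independent admissible i.i.d. noise, and average its shifts by $m,\dots,N-1$. Any weak limit point is stationary and admissible, and its expectation of $h$ exceeds the maximum. This is a contradiction. ∎

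### A.2 Time-varying policies under stationary noise

**Lemma 3.** Let the noise have a stationary law $\mu$ with finite second moments. Suppose the initial error is the stationary $e_0$, the vector $\hat x_0$ is arbitrary and fixed, and each $a_t$ is a function of $(\eta_s)_{s\le t}$. Then

$$\sum_{t<T}\mathbb E\|z_t\|^2\ge c^*(\mu)T-\kappa\sqrt T,$$

where $\kappa$ does not depend on the policy, $\hat x_0$ or $T$.

*Proof.* Denote the sum by $J$. We may assume $T>2n$ and $J\le c^*(\mu)T$. Since $a_t=u_t-Kx_t+Ke_t$ and $Q,R\succ0$, we have $\|a_t\|_{L^2}\le\kappa\sqrt T$ for $t<T$. Consider the rule

$$\bar a=\frac1{T-n}\sum_{t=n}^{T-1}a_t\circ S^{-t}.$$

By (4), its stationary output at time 0 differs from $(T-n)^{-1}\sum_{t=n}^{T-1}z_t\circ S^{-t}$ only by boundary terms. There are $2k$ of them for each $G_k$, and each has $L^2$ norm at most $\kappa/\sqrt T$. Hence

$$\sqrt{c^*(\mu)}\le\sqrt{J/(T-n)}+\kappa/\sqrt T,$$

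which gives the claim. ∎

### A.3 Distributions selected in advance

Replace $\Gamma(\mathcal D)$ by the mixtures of product laws of $x_0,v_0,w_0,\dots$ whose noise marginals lie in $\mathcal D$, still with $\mathbb E\|x_0\|^2<\infty$. Replace $\mathcal M(\mathcal D)$ by the stationary two-sided mixtures of this kind.

The two-sided mixtures are a continuous image of the compact set of probability measures on $(\mathcal D_v\times\mathcal D_w)^{\mathbb Z}$. They therefore form a compact convex set, and by compactness this construction commutes with decreasing intersections of ambiguity pairs. Such mixtures are admissible, and the class is preserved by shifts and by conditioning on the past. Thus Lemma 2 holds with the same proof.

The adversaries used in Appendices B.3 and B.6 belong to this class when $\mu$ does. So the proofs of Theorems 1–3 apply unchanged.

## B Proofs

We use the following case of Fan's minimax theorem [19]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If a real function $f(x,y)$ is continuous and affine in $x$ and convex in $y$, then $\inf_Y\max_Xf=\max_X\inf_Yf$.

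### B.1 Proof of Lemma 1

Let $z_t^0$ denote the output in (4) for $a=0$. By stationarity,

$$c(a,\mu)=c(0,\mu)+2\sum_{k=0}^n\mathbb E_\mu\langle G_k^\top z_k^0,a\rangle+\|a\|_\nu^2,\qquad \|a\|_\nu^2:=\mathbb E_\nu\Big\|\sum_{k=0}^nG_ka_{-k}\Big\|^2. \tag{12}$$

The matrix $\Lambda=[-KQ^{-1/2},\ R^{-1/2}]$ satisfies $\Lambda G_0=I$ and $\Lambda G_k=0$ for $k\ge1$. Hence $\|\cdot\|_\nu$ is equivalent to the $L^2$ norm. Completing the square proves (i).

For (ii), we show that the linear term of (12) depends only on $\nu$. The only part of $z_k^0$ that is not a function of the residuals involves $e_k$. It is annihilated by $G_0^\top$, so let $k\ge1$. From (3),

$$\eta_{k+j}+\sum_{l<j}CA^{j-1-l}L\eta_{k+l}=CA^je_k+v_{k+j}+\sum_{l<j}CA^{j-1-l}w_{k+l},\qquad 0\le j<n.$$

By observability, $e_k$ is a fixed linear function of residuals plus a linear function of $\xi_k,\dots,\xi_{k+n-1}$. For centered noise, the second part has zero conditional mean given $(\xi_s)_{s\le0}$, so it is orthogonal to $a$.

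If $C$ has a left inverse $C^\dagger$, use $e_k=C^\dagger(\eta_k-v_k)$ instead. This requires only $v_k$ to be centered. ∎

### B.2 Proof of Proposition 2

**Step 1: separating the tails.** For $t\ge m_1$, put

$$\begin{aligned}h_t^b={}&\|z_t\|^2-\sum_k\big(\|H_k^ww_{t-k}\|^2+\|H_k^vv_{t-k}\|^2\big)\\&+\min\{w_t^\top M_ww_t,b\}+\min\{v_t^\top M_vv_t,b\}.\end{aligned}$$

By (8), the squares of individual noise entries cancel in the first line. For fixed $b$ and $\mathcal D$, it follows that $\mathbb E|h_t^b|$ is bounded in terms of a bound on the inputs $\phi_s$. When $\phi_{t-n},\dots,\phi_t$ come from one window function $\phi$, the quantity $h_t^b$ is a tame function $h^{\phi,b}$ of the noise. Regrouping the subtracted squares by time gives

$$\mathbb E_\mu h^{\phi,b}=c(\psi+\phi,\mu)-\mathbb E_\mu r_b \tag{13}$$

and, for $m_1\le s<T$,

$$\sum_{t=s}^{T-1}\mathbb E\big[\|z_t\|^2-r_b(\xi_t)\big]\le\sum_{t=s}^{T-1}\mathbb Eh_t^b+\kappa. \tag{14}$$

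Window functions are dense in the space of rules, so

$$\inf_\phi c(\psi+\phi,\mu)=c^*(\mu). \tag{15}$$

**Step 2: constructing the library.** Fix a finite set $I$, a number $\varepsilon>0$, and a probability vector $\alpha$. For now, consider only indices with $\alpha_i>0$. Apply the minimax theorem to

$$\sum_i\alpha_i\,\mathbb E_{\mu_i}\big[h^{\phi,b_i}-g_i\big].$$

The maximizer chooses $(\mu_i)\in\prod_i\mathcal M(\mathcal D_i)$. The minimizer chooses window functions $(\phi,g)$ with $\sum_i\alpha_ig_i=0$. Lemma 2 and (13) verify the hypotheses.

Suppose $\mu_i$ and $\mu_j$ have different residual laws. Then some window function $f$ has different means under them. Taking $g_i=sf/\alpha_i$ and $g_j=-sf/\alpha_j$ with $s\in\mathbb R$, and all other scores zero, shows that the infimum is $-\infty$.

If the laws are indistinguishable, the scores cancel. The infimum is then at most $\sum_i\alpha_iF_i$, by (13), (15) and (10).

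Consequently there is a pair $(\phi,g)$ for which the numbers

$$d_i=\max_{\mu\in\mathcal M(\mathcal D_i)}\mathbb E_\mu[h^{\phi,b_i}-g_i]-F_i$$

satisfy $\bar d:=\sum_i\alpha_id_i\le\varepsilon$. Replace $g_i$ by $g_i+d_i-\bar d$. This preserves $\sum_i\alpha_ig_i=0$ and gives (9). For indices with $\alpha_i=0$, take $g_i$ to be a constant large enough for (9).

The scores are bounded, so $\sum_i\alpha_i'g_i\le\varepsilon$ for all $\alpha'$ near $\alpha$. Compactness of the simplex now yields a finite library.

**Step 3: analyzing one run.** Start Algorithm 1 at a time $s\ge m_1$, and suppose that all earlier $\phi_t$ obey a fixed bound. The selection in line 3 gives $\langle q_j,\hat g_j-\varepsilon\mathbf 1\rangle\le0$. Thus $\|q_{j+1}\|^2\le\|q_j\|^2+\kappa$. After $\ell$ blocks, on every sample path,

$$\sum_{j<\ell}\hat g_{j,i}\le\varepsilon\ell+q_{\ell,i}\le\varepsilon\ell+\kappa\sqrt\ell. \tag{16}$$

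Choose $m$ to be at least $m_1$ plus the longest window in the library. After the first $m$ steps of a block, $h_t^{b_i}-g_{i,t}$ is the tame function determined by that block's certificate, and it involves only noise from that block. The certificate is determined by the past at the start of the block.

Let $\gamma\in\Gamma(\mathcal D_i)$. For $N$ large enough for every certificate and index, Lemma 2, (9) and (13) bound the expected sum of $h_t^{b_i}$ over the last $N-m$ steps of block $j$ by

$$(N-m)\big(F_i+2\varepsilon+\mathbb E\hat g_{j,i}\big).$$

The first $m$ steps contribute at most $\kappa m$, with $\kappa$ independent of $N$. Enlarge $N$ so that $m(\kappa+|F_i|)\le\varepsilon N$ for all $i\in I$. An incomplete final block contributes a constant.

Sum over the blocks, use (16), and bound $\kappa\sqrt\ell$ by $\varepsilon\ell$ plus a constant. With (14), this gives

$$\sum_{t=s}^{T-1}\mathbb E\big[\|z_t\|^2-r_{b_i}(\xi_t)\big]\le(F_i+5\varepsilon)(T-s)+\kappa' \tag{17}$$

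for all $i\in I$ and $\gamma\in\Gamma(\mathcal D_i)$. The constant $\kappa'\ge0$ does not depend on $s$, $T$ or $\gamma$.

**Step 4: restarting.** In run $k$, use the first $k$ indices and $\varepsilon=1/k$. Let $\kappa_k'$ be its constant in (17), computed with a common bound on the first $k$ libraries. Start run $k$ at time $T_k$, where

$$m_1\le T_1<T_2<\cdots,\qquad T_k\ge k(\kappa_1'+\dots+\kappa_k').$$

Use $\phi=0$ before $T_1$.

Fix $i$. The cost before $T_i$ is bounded uniformly over the adversaries in (11). From $T_i$ onward, add (17) over the runs. The accumulated constants are $o(T)$, and the errors $5/k$ tend to zero. This proves (11). ∎

### B.3 Proof of Theorem 1

Assume (6). Apply Proposition 2 to all triples $(\mathcal D_i,b,F_i)$ with $b\in\mathbb N$. To check (10), merge the laws that share an index $i$, using convexity of $\mathcal M(\mathcal D_i)$, and note that $r_b\ge0$. For a USI adversary in $\Gamma(\mathcal D_i)$, inequality (11) gives

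$$\limsup_TJ_T(\pi,\gamma)/T\le F_i+\sup_t\mathbb E\,r_b(\xi_t).$$

Letting $b\to\infty$ proves (2).

Conversely, assume (2). Given $\mu_i$, let $\gamma_i$ draw a two-sided sequence from $\mu_i$, set $x_0$ equal to its stationary error $e_0$, and play $\xi_0,\xi_1,\dots$. This is a USI member of $\Gamma(\mathcal D_i)$. Lemma 3, applied to the mixture, gives

$$\sum_i\alpha_iJ_T(\pi,\gamma_i)\ge c^*\Big(\sum_i\alpha_i\mu_i\Big)T-\kappa\sqrt T.$$

Dividing by $T$ and taking upper limits proves (6). A family with one member gives (7).

For the last assertion, necessity gives $c^*((\mu_i+\mu_j)/2)\le(F_i+F_j)/2$. By (5),

$$c^*\Big(\sum_i\alpha_i\mu_i\Big)=2\sum_{i,j}\alpha_i\alpha_j\,c^*\Big(\frac{\mu_i+\mu_j}2\Big)-\sum_i\alpha_ic^*(\mu_i)\le2\sum_i\alpha_iF_i.$$

So (6) holds for the bounds $2F_i$. ∎

### B.4 Proof of Proposition 1

Fix $\mu\in\mathcal M(\mathcal D)$. We construct an adversary that resets the error to its stationary law. Independently of everything else, draw $\tilde\xi\sim\mu$, with stationary error $\tilde e_0$.

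Until the reset, draw $v_t$ from $\hat{\mathbb Q}_v$ and put $d_t=(A-LC)e_t-Lv_t$, so that $e_{t+1}=d_t+w_t$. Let $p_t=p/(1+\|d_t\|^2)$ for a constant $p\in(0,1)$, and choose $w_t$ as follows:

- with probability $1-p_t$, draw it from $\hat{\mathbb Q}_w$;
- with probability $p_t/2$, set $w_t=d_t$;
- with probability $p_t/2$, set $w_t=\tilde e_0-d_t$ and call $t$ the reset time $\tau$.

After the reset, play $\xi_{\tau+1+s}=\tilde\xi_s$ for $s\ge0$.

Before the reset, the squared Wasserstein distance of the conditional law of $w_t$ from $\hat{\mathbb Q}_w$ is at most $\kappa p_t(1+\|d_t\|^2)=\kappa p$. This is below $\theta_w^2$ for small $p$. In the centered case, $\mathbb E\tilde e_0=0$, so $w_t$ has conditional mean zero. The adversary is therefore admissible.

We have $\sum_t\mathbb E[p_t;\tau\ge t]=2\,\mathbb P(\tau<\infty)\le2$. Hence $\|d_t\|\to\infty$ almost surely on $\{\tau=\infty\}$. Since $\sup_t\mathbb E\|d_t\|^2<\infty$ by (4), Fatou's lemma shows that $\tau<\infty$ almost surely.

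Condition on $\tau$ and the history through $v_\tau$, which are independent of $\tilde\xi$. From time $\tau+1$, the system is in the setting of Lemma 3. Thus every policy satisfies

$$J_T\ge c^*(\mu)\,\mathbb E(T-\tau-1)_+-\kappa\sqrt T.$$

So $\liminf_TV_T/T\ge c^*(\mu)$. Taking the supremum over $\mu$ and using (7) completes the proof. ∎

### B.5 Proof of Theorem 2

Call a nonempty set of distributions *basic* if it is defined by mean zero, an integer bound on the second moment, and finitely many inequalities $\int f\,d\mathbb P\le q$ with $f\in\mathcal F$ and $q$ rational. There are countably many pairs of basic sets. By the separation argument in Lemma 2, every centered pair $\mathcal D$ is the intersection of a decreasing sequence of basic pairs $\mathcal D^{(k)}$. Then $\mathcal M(\mathcal D)=\bigcap_k\mathcal M(\mathcal D^{(k)})$.

By (13) and (15), the function

$$c_b(\mu):=c^*(\mu)-\mathbb E_\mu r_b=\inf_\phi\mathbb E_\mu h^{\phi,b}$$

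is upper semicontinuous on each $\mathcal M(\mathcal D^{(k)})$. Put $V_b(\mathcal D)=\max_{\mathcal M(\mathcal D)}c_b$. Compactness and (7) give

$$V_b(\mathcal D^{(k)})\downarrow V_b(\mathcal D)\le V(\mathcal D).$$

Consider all triples $(\mathcal D',b,V_b(\mathcal D'))$ with $\mathcal D'$ basic and $b\in\mathbb N$. By Lemma 1(ii), the last term of (5) vanishes for indistinguishable laws from these pairs. Hence (10) holds. Let $\pi^\circ$ be the policy from Proposition 2.

A USI adversary in $\Gamma(\mathcal D)$ belongs to every $\Gamma(\mathcal D^{(k)})$, so

$$\limsup_TJ_T(\pi^\circ,\gamma)/T\le V_b(\mathcal D^{(k)})+\sup_t\mathbb E\,r_b(\xi_t).$$

Let $k\to\infty$ and then $b\to\infty$. If $C$ has full column rank, repeat the argument without the zero-mean condition on the basic sets for $w$. ∎

### B.6 Proof of Theorem 3

**Part (i).** Write $V_\theta=V(\mathcal D_\theta)$, which is nondecreasing in $\theta$. Let $\Theta$ consist of the nonnegative rationals and the countably many discontinuity points of $V_\theta$. Set $F_0=V_0$, and $F_\theta=4V_\theta$ for positive $\theta\in\Theta$.

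Take indistinguishable laws $\mu_i\in\mathcal M(\mathcal D_{\theta_i})$ with $\theta_1<\theta_2<\cdots$. Nestedness and convexity give $(\mu_1+\mu_i)/2\in\mathcal M(\mathcal D_{\theta_i})$. By (5) and (7),

$$\tfrac12c^*(\mu_1)+\tfrac12c^*(\mu_i)+\tfrac14\|a_{\mu_1}-a_{\mu_i}\|_\nu^2\le V_{\theta_i}.$$

Therefore

$$c(a_{\mu_1},\mu_i)=c^*(\mu_i)+\|a_{\mu_1}-a_{\mu_i}\|_\nu^2\le4V_{\theta_i}.$$

Also $c(a_{\mu_1},\mu_1)\le V_{\theta_1}$. So the single rule $a_{\mu_1}$ costs at most $F_{\theta_i}$ under each $\mu_i$, which proves (6). Theorem 1 gives the claim on $\Theta$. For $\theta\notin\Theta$, approach $\theta$ from above within $\Theta$, and use nestedness and continuity at $\theta$.

**Part (ii).** We choose $\psi$ to limit the cost of the tails. For a pair of covariance matrices $\Sigma=(\Sigma_w,\Sigma_v)$, let

$$\ell(\Sigma)=\inf_\psi\big[\operatorname{Tr}(M_w\Sigma_w)+\operatorname{Tr}(M_v\Sigma_v)\big].$$

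The bracket is the cost of $\psi$ under centered i.i.d. noise with these covariances. It is convex in $\psi$, so the minimax theorem gives

$$\inf_\psi\big(\|M_w\|+\lambda^2\|M_v\|\big)=\max_{\operatorname{Tr}\Sigma_w\le1,\ \operatorname{Tr}\Sigma_v\le\lambda^2}\ell(\Sigma)=:\ell^*.$$

Here $\ell^*>0$, because $\ell(\Sigma)\ge\operatorname{Tr}(Q\Sigma_w)$.

We claim that $\theta^2\ell^*\le V_\theta$. Let $\mu$ be the law of i.i.d. nominal noise plus $\theta$ times independent centered i.i.d. Gaussian noise with the maximizing covariances. Then $\mu\in\mathcal M(\mathcal D_\theta)$. Let $\Pi$ be the orthogonal projection onto the closed linear span of the Gaussian entries. It commutes with the shift and removes the nominal part of the noise.

For any rule $a$, the projection $\Pi a$ lies in the closed span of the Gaussian parts of $(\eta_s)_{s\le0}$. Indeed, an element of the Gaussian span that is orthogonal to those parts is independent of $a$. Thus $\Pi z_0$ is a limit of outputs of linear rules driven by the Gaussian noise alone, and

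$$c(a,\mu)\ge\mathbb E\|\Pi z_0\|^2\ge\theta^2\ell^*.$$

The claim follows from (7).

Now fix $\psi$ with $\|M_w\|+\lambda^2\|M_v\|\le(1+\varepsilon)\ell^*$ and construct the policy of part (i). A random vector whose law lies in the ball can be written as $w=\hat w+\delta$, with $\hat w$ nominal and $\mathbb E\|\delta\|^2\le\theta^2$. For every $s>0$,

$$(w^\top M_ww-b)_+\le(1+s)\|M_w\|\|\delta\|^2+\big((1+1/s)\|M_w\|\|\hat w\|^2-b\big)_+.$$

The same holds for $v$. Insert these bounds into (11), let $b\to\infty$, and then let $s\to0$. For $\theta\in\Theta$, this gives

$$\bar J(\pi,\mathcal D_\theta)\le4V_\theta+(1+\varepsilon)\theta^2\ell^*\le(5+\varepsilon)V_\theta.$$

Other values of $\theta$ are handled as before. ∎

The same argument justifies the Gaussian statement in Section 4.1. The projection shows that $c^*=\ell(\Sigma)$ for centered i.i.d. Gaussian noise. The covariances in a centered Wasserstein ball around a Gaussian form a compact convex set, and each is attained by a Gaussian in the ball [4, 20]. The cost of a linear rule under any centered stationary law is the trace expression above. The minimax theorem and (7) then give $V=\max_\Sigma\ell(\Sigma)$ over this set.

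### B.7 Proof of Theorem 4

Suppose two adversaries are coupled and their states under a policy differ by $\Delta_t$. Minkowski's inequality gives

$$\sqrt{J_T(\pi,\gamma_1)}+\sqrt{J_T(\pi,\gamma_2)}\ge\Big(\sum_{t<T}\mathbb E\,\Delta_t^\top Q\Delta_t\Big)^{1/2}. \tag{18}$$

All adversaries constructed below use $x_0=0$. All comparison policies give stable closed loops, so the initial state does not affect their long-run costs. Let $k\ge2$.

**Part (i).** Take

$$A=\begin{bmatrix}0&0&0\\0&0&0\\0&k&0\end{bmatrix},\quad B=I,\quad C=\begin{bmatrix}1&k&0\\0&0&1/k\end{bmatrix},\quad Q=\operatorname{diag}(k^{-2},1,1),\quad R=k^{-2}I.$$

The second row of $CA$ is $(0,1,0)$, so Assumption 1 holds. The nominal $w$ is $(\pm1,0,0)$ with equal probabilities, and the nominal $v$ is zero.

Let $\zeta_0,\zeta_1,\dots$ be independent random signs, with $\zeta_{-1}=\zeta_{-2}=0$. Define

$$\begin{aligned}\gamma_1:&\quad w_t=(\zeta_t,0,0),&&v_t=0,\\ \gamma_2:&\quad w_t=(-\zeta_t,\,2\zeta_t/k,\,0),&&v_t=(0,\,-2\zeta_{t-2}/k).\end{aligned}$$

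They are admissible at radii $k^{-2}$ and $2/k$, respectively. By induction, any policy sees the same outputs and applies the same inputs under both, while

$$\Delta_t=(-2\zeta_{t-1},\ 2\zeta_{t-1}/k,\ 2\zeta_{t-2}).$$

By (18), the square roots of the two long-run costs sum to at least 2.

We next bound the minimax values. At radius $\theta$, the first coordinate of $w_t$ has $L^2$ norm at most $1+\theta$, and all other noise coordinates have norm at most $\theta$. For $\theta=k^{-2}$, the policy $u=0$ gives $\sqrt{\bar V}\le3/k$.

For $\theta=2/k$, use $u_t=(0,0,-y_t^{(1)})$. Then

$$x_{t+1}^{(3)}=-w_{t-1}^{(1)}-v_t^{(1)}+w_t^{(3)},$$

which has norm at most $1+6/k$. The weighted norms of $x^{(1)}$, $x^{(2)}$ and $u$ are at most $2/k$, $2/k$ and $5/k$. Thus $\sqrt{\bar V}\le1+15/k$.

A policy with factor $\rho$ at both radii must satisfy $2\le\sqrt\rho\,(1+18/k)$. This fails for large $k$ if $\rho<4$.

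If the second sensor is deleted, the plant is detectable but not observable. Both adversaries then have centered i.i.d. noise, and the same bounds hold. This is the variant mentioned in Section 5.

**Part (ii).** Take the scalar plant $A=1-1/k$, $B=C=Q=R=1$, with both nominal distributions concentrated at zero.

Let $\gamma_1$ play $w_t=1$ and $v_t=0$, which is admissible for $\mathcal W(1,1)$. Let $\gamma_2$ play $w_t=0$ and $v_t=k(1-A^t)$, which is admissible for $\mathcal W(1/k,k)$. The outputs and inputs coincide, and $|\Delta_t|\to k$.

The policy $u_t=-Ay_t$ gives $x_{t+1}=w_t-Av_t$, so $\bar V(\mathcal W(1,1))\le2^2+3^2=13$. The policy $u=0$ gives $\bar V(\mathcal W(1/k,k))\le1$. By (18), any common factor satisfies

$$\rho\ge\frac{k^2}{(\sqrt{13}+1)^2}>\frac{k^2}{22}.$$

**Part (iii).** Use the same scalar plant with $R=\delta:=k^{-2}$. The two policies of part (ii) give

$$\bar V(\mathcal W^0(1,\delta))\le(1+\delta)^2+\delta(1+2\delta)^2,\qquad \bar V(\mathcal W^0(\delta,1))\le k^{-2}.$$

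For $M>1$, let $\tau\ge0$ be geometric with success probability $M^{-2}$, and let $\zeta$ be an independent random sign. Under $\gamma_1$, the only nonzero noise is $w_\tau=\zeta M$. Under $\gamma_2$, it is $v_{\tau+1}=\zeta M$. These adversaries are admissible for the two centered pairs, respectively.

The outputs and inputs agree through time $\tau+1$. Hence $|\Delta_{\tau+1}|=M$ and $|\Delta_{\tau+2}|=AM$. The sum in (18) is at least

$$(1+A^2)M^2\,\mathbb P(\tau\le T-3),$$

which tends to $(1+A^2)(T-2)$ as $M\to\infty$. So the square roots of the two costs $\bar J$ sum to at least $\sqrt{1+A^2}$. As $k\to\infty$, this tends to $\sqrt2$, while the sum of the square roots of the two bounds on $\bar V$ tends to 1. Every $\rho<2$ therefore fails for large $k$. ∎
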